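\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\bsum}{{\sum}^{\circ}}

\title{Mutual information of the sampled nonlinear fiber channel with slowly varying input at arbitrary second dispersion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the time-sampled nonlinear Schr\"odinger channel with distributed Gaussian noise and an ideal low-pass receiver of bandwidth $W_d$. For slowly varying inputs with sub-Gaussian amplitudes and a bound on the Fisher information, we prove a closed formula for the mutual information at large signal-to-noise ratio. It holds for any fixed Kerr nonlinearity and any fixed value and sign of the dispersion parameter $\beta LW_d^2$. The error per sample is bounded uniformly in the signal duration. The formula extends to all orders the $\beta LW_d^2$ correction of Reznichenko and Guba, and changes its first-order coefficient by a factor of two. For a class of slowly varying Gaussian inputs we allow any signal-to-noise ratio in the individual harmonics. In a joint limit of weak noise and small input bandwidth, we also find the largest rate for a given sub-Gaussian amplitude distribution.
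\end{abstract}

\section{Introduction}

A linear channel with Gaussian noise carries $\ln(1+R_{sn})$ nats per complex sample, where $R_{sn}=P/N$ is the ratio of signal power to noise power \cite{Sh}. No comparable formula is known for an optical fiber in the nonlinear regime. The usual model of a fiber of length $L$ with distributed amplification is the equation
\begin{equation}\label{nlse}
\partial_z\psi+i\beta\partial_t^2\psi-i\gamma|\psi|^2\psi=\eta(z,t).
\end{equation}
Here $\beta$ is the second dispersion, $\gamma>0$ is the Kerr coefficient, and the Gaussian noise $\eta$ has spectral density $Q$ per unit length in a band of width $W'$.

At $\beta=0$ the samples propagate independently \cite{TDYT}. At large $R_{sn}$ the nonlinearity then costs $\ln\sqrt{1+\mu^2/3}$ nats per sample, where $\mu=\gamma L|X|^2$ and $X$ is the input \cite{TRKT}. For $\beta\ne0$, Shannon's formula remains an upper bound in the sampled model \cite{YKK}. At leading order in the noise, the mutual information has been expressed through a determinant, by path integrals in \cite{TRT} and by scattering data in \cite{KM}. It has been evaluated for weak nonlinearity \cite{TRT,RCST}, and numerically for a white input \cite{KM}.

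The closest work is that of Reznichenko and Guba \cite{RG}. They allow any nonlinearity, take a slowly varying input of bandwidth $W_X$, and assume $\beta LW_d^2\ll1$. By a formal saddle-point calculation they find the terms of first order in $\beta LW_d^2$ and $\beta LW_X^2$. To make the calculation tractable, they apply the receiver filter to an input-dependent transform of the output.

We remove the assumption $\beta LW_d^2\ll1$, filter the output itself, and prove error bounds. Put $b=\beta L\omega^2$, $k^2=b(b+2\mu)$ and
\begin{equation}\label{DT}
\Delta=1+\frac{\mu^2}{k^2}\Big(1-\frac{\sin^2k}{k^2}\Big),\qquad
\Theta=1+\frac{\mu^2}{k^2}\Big(1-\frac{\sin2k}{2k}\Big).
\end{equation}
These are entire functions of $\mu$ and $b$, and $k^2$ may be negative. For the sampled model and slowly varying inputs with sub-Gaussian amplitudes, we prove the following.
\begin{itemize}
\item At large signal-to-noise ratio, and under a bound on the Fisher information of the input, the harmonic $\omega$ loses $\frac12\ln\Delta$ nats, averaged over $\mu$ (Theorem \ref{tmain}).
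\item Let the input be stationary Gaussian, with a monotone spectrum whose tail together with the noise is not too small. Then a harmonic with any signal-to-noise ratio $r$ carries $\frac12\ln[1+(2\Theta r+r^2)/\Delta]$ nats on average (Theorem \ref{tgauss}).
\item In the weak-noise limit with $R_{sn}W_X^2/W'^2$ bounded, the largest rate for a given distribution of $\mu$ is an explicit water-filling expression (Theorem \ref{topt}).
\end{itemize}
The error constants do not depend on the signal duration, but they do depend on $\beta LW'^2$ and on the nonlinearity. Our closed formulas do not resolve the $\beta LW_X^2$ term of \cite{RG}. We show in Section 4.3 that the edge of the filter can already contribute a term of the larger order $W_X/W_d$ to the conditional entropy.

Several ingredients are borrowed. The transfer matrix of noise around a continuous wave is classical in the theory of parametric gain \cite{YAM,SBO}. Freezing slowly varying coefficients in a determinant goes back to \cite{KMS}. Comparing entropies through transport distances follows \cite{PW}, and conditioning on a noisy copy of a vector is the device of stochastic localization \cite{EM}. Iterative stability estimates for lattices with unbounded random data appear in \cite{BCDM,Vu}.

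Section 2 fixes the model, and Section 3 treats the conditional probability density. Section 4 gives the mutual information at large signal-to-noise ratio. Sections 5 and 6 concern Gaussian and optimal inputs. Appendices A and B prove the stability and approximation estimates.

\section{Model of the channel}

\subsection{Propagation of the signal}
As in \cite{YKK} and in the path integral of \cite{RG}, time is discrete. We use $M$ samples with step $\delta_t=2\pi/W'$ and periodic boundary conditions. After multiplying the field by $\sqrt{\gamma L}$ and measuring $z$ in units of $L$, the model for \eqref{nlse} is
\begin{equation}\label{sde}
d\psi=i\big(D\psi+|\psi|^2\psi\big)dz+\sigma\,dB,\qquad \psi(0)=X\in\mathbb C^M,\quad 0\le z\le1.
\end{equation}
Products of vectors are taken sample by sample. The $B_j$ are independent complex Brownian motions with $\E|B_j(z)|^2=z$, independent of $X$. The noise level is $\sigma^2=\gamma LN$, where $N=QL/\delta_t$.

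The frequencies $\theta=\omega\delta_t$ run over $\frac{2\pi}M\mathbb Z\cap(-\pi,\pi]$. We identify a real even function of $\theta$ with the real symmetric matrix that multiplies the unitary Fourier transform by it. The matrix $D$ is the function $b(\theta)=b_0\theta^2$, where $b_0=\beta L/\delta_t^2$. The Fourier coefficients of $\theta^2$ are $\pi^2/3$ and $2(-1)^n/n^2$ for $n\neq0$. Hence the absolute row sums of $D$ are at most
\[
\Gamma=\pi^2|b_0|=|\beta|LW'^2/4 .
\]

\subsection{Receiver model}
The receiver observes $Y=\Pi\psi(1)$. Here $\Pi$ projects onto the $M_d$ harmonics with $|\theta|\le\theta_d=\pi W_d/W'$, and $0<W_d\le W'$. This is the filter of eq.~(10) in \cite{RG}. The differential entropy $h$ of a projected vector is taken in the range of the projector.

\subsection{Input signal}
For a random vector $f$ and a function $g$, write
\[
\|f\|_p=\Big(\frac1M\sum_j\E|f_j|^p\Big)^{1/p},\qquad
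\langle g(\mu)\rangle=\frac1M\sum_j\E\,g(|X_j|^2).
\]
Let $S(\theta)=\E|\hat X(\theta)|^2$. The power $P$ and the average bandwidth $W_X$ are given by $\|X\|_2^2=\gamma LP$ and $\frac1M\sum_\theta\theta^2S(\theta)=\gamma LP\,(W_X\delta_t)^2$. The Fisher information of a vector with density $f$ is $J=\int|\nabla f|^2/f$. We use the following conditions.
\begin{itemize}
\item[(H1)] Sub-Gaussian amplitudes: $\|X\|_p\le K\sqrt p$ for all $p\ge2$.
\item[(H2)] Slow variation: $\frac1M\sum_\theta\theta^2S(\theta)\le\epsilon^2$, with $0<\sigma\le\epsilon\le\frac12$ and $M\ge1/\epsilon$.
\item[(H3)] Regular input: $J(X)\le KM/\epsilon^2$.
\item[(H3$'$)] Noise that is not too weak: $\sigma\ge\epsilon/K$.
\end{itemize}
For example, (H3) holds for any signal plus an independent white Gaussian component of amplitude comparable to $\epsilon$. Condition (H1) bounds $\langle e^{a\sqrt\mu}\rangle$ for every fixed $a$.

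Constants $C$, and those implied by $O(\cdot)$, depend only on $K$ and $\Gamma$. Constants $C_p$ may also depend on $p$. The letters $G,G_1,G_2$ denote standard circular Gaussian vectors in $\mathbb C^M$, independent of each other and of $(X,B)$. Under (H2) we fix
\begin{equation}\label{par}
\kappa=\epsilon^{1/768},\quad \alpha=\epsilon/\kappa,\quad \tau=\epsilon\kappa,\quad \ell=\lceil\epsilon^{-1/2}\rceil,\quad A=X+\alpha G_1 .
\end{equation}
We put $c=1/1536$, so that $\epsilon^c=\kappa^{1/2}$. This exponent has not been optimized.

\section{Conditional probability density functional}

\subsection{The Gaussian approximation}
Let $\Phi$ solve \eqref{sde} with $\sigma=0$; we write $\Phi^X$ or $\Phi^A$ to show its initial value. The difference $w=\psi-\Phi$ satisfies
\begin{gather}
dw=(\mathcal A_\Phi w+\mathcal R)\,dz+\sigma\,dB,\label{w}\\
\mathcal A_\Phi w=i\big(Dw+|\Phi|^2w+2\Phi\Re(\bar\Phi w)\big),\qquad
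\mathcal R=i\big(2\Phi|w|^2+\bar\Phi w^2+|w|^2w\big).\nonumber
\end{gather}
Let $v$ solve \eqref{w} without $\mathcal R$, with $v(0)=w(0)$. Lemma \ref{lstab} of Appendix A and H\"older's inequality give, uniformly in $z$,
\begin{equation}\label{lin}
\|w\|_p\le C_pa,\qquad \|\mathcal R\|_p\le C_pa^2,\qquad \|w-v\|_2\le Ca^2,
\end{equation}
where $a=\sigma$ for $\Phi=\Phi^X$ and $a=\alpha$ for $\Phi=\Phi^A$.

Take $\Phi=\Phi^X$. Let $U_z$ be the real $2M\times2M$ propagator of $\mathcal A_\Phi$ from $z$ to $1$, and put
\[
\zeta=\int_0^1U_z\,dB,\qquad \Sigma=\int_0^1U_zU_z^{\mathsf T}dz .
\]
Let $\Sigma_d$ be $\Pi\Sigma\Pi$, acting in the range of $\Pi$. Given $X$, the vector $\zeta$ is Gaussian with covariance $\Sigma/2$.

The noiseless equation is Hamiltonian. So $U_z$ is symplectic, and $U_zU_z^{\mathsf T}$ has the same trace as its inverse. The Schur complement formula, convexity of the matrix inverse and Lemma \ref{lstab}(iii) give
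\begin{equation}\label{trace}
\E\tr\Sigma_d^{-1}\le\E\tr\Sigma^{-1}\le\E\tr\Sigma=2M\|\zeta\|_2^2\le CM .
\end{equation}

The next theorem justifies the Gaussian form used in \cite{TRT,KM,RG}, with an error per sample that is uniform in $M$. It does not need slow variation.

\begin{theorem}\label{tcond}
Assume (H1) and $0<\sigma\le1$. Let $\mathcal D(X)$ be the relative entropy of the law of $Y$ given $X$ with respect to the Gaussian law with mean $\Pi\Phi^X(1)$ and covariance $\sigma^2\Sigma_d/2$. Then $\E\mathcal D\le CM\sigma^2$, and
\[
h(Y|X)=M_d\ln(\pi e\sigma^2)+\tfrac12\E\ln\det\Sigma_d+O(M\sigma).
\]
\end{theorem}

\begin{proof}
Given $X$, the vector $w(1)$ is a fixed linear function of the path $B+\sigma^{-1}\int\mathcal R\,dz$. The same function of $B$ is $\sigma\zeta$. A standard real Brownian motion with an adapted drift $u$ has relative entropy at most $\frac12\E\int|u|^2dz$ with respect to Wiener measure \cite[Proposition 1]{Le}. By data processing and \eqref{lin},
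\[
\E\mathcal D\le M\sigma^{-2}\int_0^1\|\mathcal R\|_2^2\,dz\le CM\sigma^2 .
\]
Choose affine coordinates $y\in\mathbb R^n$, $n=2M_d$, in which the Gaussian law is standard. The entropy of the true law minus that of the Gaussian law is $\frac12(\E[|y|^2\,|X]-n)-\mathcal D$. By Talagrand's inequality \cite{Ta}, the quadratic Wasserstein distance between the two laws is at most $\sqrt{2\mathcal D}$. Thus $\E[|y|^2\,|X]^{1/2}$ is within $\sqrt{2\mathcal D}$ of $\sqrt n$, and the entropies differ by at most $\sqrt{2n\mathcal D}+\mathcal D$. Averaging over $X$ completes the proof.
\end{proof}

\subsection{The channel with a frozen envelope}
From now on assume (H1) and (H2). Divide the samples into consecutive blocks with lengths in $[\ell,2\ell)$, and close each block into a ring. For a multiplier $m$, let $m^\circ$ be the block-diagonal matrix that acts by the same function of $\theta$ on each ring. This defines $D^\circ$ and $\Pi^\circ$.

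A \emph{background} is a random vector $Z$, determined by $(X,G_1)$, which is constant on each block and satisfies
\[
\|Z\|_p\le C\sqrt p\quad(p\ge2),\qquad \|Z-X\|_2\le C\epsilon^{1/2}.
\]
The block averages $[X]$ and $[A]$ are backgrounds. Indeed, (H2) bounds the norm $\|\cdot\|_2$ of the increments $X_{j+1}-X_j$ by $\epsilon$. Hence $\|X-[X]\|_2\le2\ell\epsilon$, while $\|[A]-[X]\|_2\le\alpha$.

The field $\Phi^\circ=Ze^{iz|Z|^2}$ solves the noiseless equation with $D^\circ$ in place of $D$. Let $\mathcal A^\circ$ be the corresponding linearized operator, and consider
\begin{equation}\label{frozen}
dv^\circ=\mathcal A^\circ v^\circ dz+s\,dB,\qquad s\ge0 .
\end{equation}
On a block where $Z=\sqrt\mu\,e^{i\phi}$, write $v^\circ=e^{i\phi+i\mu z}(x+iy)$ with $x,y$ real. The homogeneous equation becomes $x'=-D^\circ y$, $y'=(D^\circ+2\mu)x$.

Expand $x$ and $y$ in the real orthonormal Fourier basis of the block. We call each resulting pair of coefficients a \emph{block mode}. A block mode of frequency $\theta$ evolves by the matrix
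\[
u(z)=\cos kz+\frac{\sin kz}{k}\begin{pmatrix}0&-b\\ b+2\mu&0\end{pmatrix},\qquad b=b(\theta).
\]
It satisfies $\det u=1$ and $\tr uu^{\mathsf T}=2+4\mu^2\sin^2(kz)/k^2$. Therefore
\begin{equation}\label{fsol}
v^\circ(1)=U^\circ\big(v^\circ(0)+s\,\xi\big),
\end{equation}
where $U^\circ$ acts on each block mode as $u(1)$ followed by a rotation. In particular, $U^\circ$ commutes with $\Pi^\circ$ and preserves volume in its range. The vector $\xi$ is determined by $(Z,B)$. Given $(X,G_1)$, its block modes are independent centered Gaussians with covariance $\mathsf N/2$, where
\[
\mathsf N=\int_0^1u(-z)u(-z)^{\mathsf T}dz .
\]
Integration gives $\tr\mathsf N=2\Theta$. For $2\times2$ matrices, $\det\mathsf N=\frac12\tr(\mathsf N\operatorname{adj}\mathsf N)$ and the adjugate is linear. Since $\det u=1$, this gives
\begin{align*}
\det\mathsf N&=\frac12\int_0^1\!\!\int_0^1\tr\big[u(z-z')u(z-z')^{\mathsf T}\big]dz\,dz'\\
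&=1+2\mu^2\int_0^1\!\!\int_0^1\frac{\sin^2k(z-z')}{k^2}\,dz\,dz'=\Delta .
\end{align*}
These integrals also show that $\Delta\ge1$ and $\Theta\ge1$.

We have $|b|\le\Gamma$ and $|k|\le\Gamma+\sqrt{2\Gamma\mu}$. Hence the entries of $u(z)$ for $|z|\le1$, the entries of $\mathsf N^{\pm1}$, and their first derivatives in $\mu$ and $b$ are all bounded by
\begin{equation}\label{growth}
Ce^{C\sqrt\mu}.
\end{equation}
In particular, $\|\xi\|_2+\|(U^\circ)^{-1}G\|_2\le C$.

We write $\bsum$ for the sum over all block modes with $|\theta|\le\theta_d$, taking $\mu=|Z|^2$ on each block. The next two lemmas are proved in Appendix B.

\begin{lemma}\label{lfreeze}
Let $\Phi$ be $\Phi^X$ or $\Phi^A$, and let $Z$ be any background. Let $dv=\mathcal A_\Phi v\,dz+s\,dB$, let $v^\circ$ solve \eqref{frozen}, and let $v(0)=v^\circ(0)=aG_1$ with $a$ real. Then
\[
\|v(1)-v^\circ(1)\|_2+\|\Pi v(1)-\Pi^\circ v^\circ(1)\|_2\le C(|a|+s)\kappa^3 .
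\]
\end{lemma}

\begin{lemma}\label{lsum}
Suppose that $|g(\mu,\theta)|$, the local Lipschitz constant of $g$ in $\mu$, and the total variation of $g$ in $\theta$ are at most $\Lambda e^{C\sqrt\mu}$. Then, for any background, the quantities
\[
\bsum\E g,\qquad \sum_{|\theta|\le\theta_d}\langle g\rangle,\qquad M\int_{-\theta_d}^{\theta_d}\frac{d\theta}{2\pi}\langle g\rangle
\]
differ by $O(\Lambda M\epsilon^{1/2})$. In particular, the rank of $\Pi^\circ$ is $M_d+O(M\epsilon^{1/2})$.
\end{lemma}

\subsection{The normalization factor}
We use the HWI inequality of Otto and Villani for Lebesgue measure \cite[Corollary 20.13]{Vi}. For any coupling of random vectors $V,V'$ with finite second moments and $J(V)<\infty$, it gives
\begin{equation}\label{hwi}
h(V')\le h(V)+\big(J(V)\,\E|V-V'|^2\big)^{1/2}.
\end{equation}
We also use that $J$ does not increase under orthogonal projection or under addition of an independent vector.

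Let $G$ be independent of $(V,V',\mathcal F)$, where $\mathcal F$ is any conditioning variable. Then $J(V+tG)\le4M/t^2$ given $\mathcal F$, and likewise for $V'$. So \eqref{hwi} yields
\begin{equation}\label{cont1}
|h(V+tG|\mathcal F)-h(V'+tG|\mathcal F)|\le 2M\|V-V'\|_2/t .
\end{equation}
If $V$ lies in the range of $\Pi$, the other components of $tG$ just add $(M-M_d)\ln(\pi et^2)$ to the entropy. Suppose also that $V'$ lies in the range of $\Pi^\circ$ and that $\epsilon^2\le t\le1$. Then
\begin{equation}\label{cont2}
|h(V+t\Pi G|\mathcal F)-h(V'+t\Pi^\circ G|\mathcal F)|\le 2M\|V-V'\|_2/t+CM\epsilon^{1/3}.
\end{equation}

\begin{proposition}\label{pcond}
Under (H1) and (H2),
\[
h(Y|X)=M_d\ln(\pi e\sigma^2)+\frac12\sum_{|\theta|\le\theta_d}\langle\ln\Delta\rangle+O(M\epsilon^c).
\]
\end{proposition}

\begin{proof}
Take $Z=[X]$. Lemma \ref{lfreeze} with $a=0$, $s=1$ gives $\|\Pi\zeta-\Pi^\circ U^\circ\xi\|_2\le C\kappa^3$. By \eqref{cont2} with $t=\kappa$, the entropies
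\begin{align*}
h(\Pi(\zeta+\kappa G)|X)&=M_d\ln(\pi e)+\tfrac12\E\ln\det(\Sigma_d+\kappa^2),\\
h(\Pi^\circ(U^\circ\xi+\kappa G)|X)&=\bsum\E\big[\ln(\pi e)+\tfrac12\ln\det\big(u(1)\mathsf Nu(1)^{\mathsf T}+\kappa^2\big)\big]
\end{align*}
differ by $O(M\kappa^2)$. Deleting $\kappa^2$ inside the determinants costs $O(M\kappa^2)$, by \eqref{trace} and \eqref{growth}. Now apply Lemma \ref{lsum} and Theorem \ref{tcond}.
\end{proof}

\section{Mutual information}

\subsection{Entropy of the output signal}
The filtered noiseless map need not be injective or preserve volume, so Liouville's theorem alone does not give $h(Y)$. Instead we condition on the noisy copy $A$ of the input. It locates $X$ well enough to linearize the channel, and it carries little information:
\begin{equation}\label{genie}
I(X;A)\le\sum_\theta\ln\Big(1+\frac{S(\theta)}{\alpha^2}\Big)\le CM\kappa^{2/3}\ln\frac1\epsilon\le CM\epsilon^c .
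\end{equation}
The first inequality is the Gaussian entropy bound. For the second, the harmonics with $|\theta|>\kappa^{2/3}$ contribute at most $M\epsilon^2/(\kappa^{4/3}\alpha^2)=M\kappa^{2/3}$, by (H2). There are at most $2M\kappa^{2/3}$ other harmonics. For them we use concavity of the logarithm and $\sum_\theta S\le CM$.

\begin{proposition}\label{pout}
Assume (H1), (H2), and either (H3) or (H3$'$). Let the background $Z$ be a function of $A$, and put $\nu=\sigma\xi+\tau(U^\circ)^{-1}G$. Then
\[
h(Y)=h\big(\Pi^\circ(X+\nu)\,\big|\,A\big)+O(M\epsilon^c).
\]
\end{proposition}

\begin{proof}
Let $w=\psi(1)-\Phi^A(1)$ and $v^\circ=U^\circ(X-A+\sigma\xi)$. Since $X-A=-\alpha G_1$, eqs.~\eqref{lin} and \eqref{fsol} and Lemma \ref{lfreeze} give
\begin{equation}\label{close}
\|w-v^\circ\|_2+\|\Pi w-\Pi^\circ v^\circ\|_2\le C(\alpha^2+\alpha\kappa^3)\le C\tau\kappa .
\end{equation}
Conditioning on $A$ changes $h(Y+\tau\Pi G)$ by at most $I(X;A)$. Using \eqref{genie}, \eqref{cont2} and \eqref{close}, we get
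\[
h(Y+\tau\Pi G)=h(\Pi^\circ(v^\circ+\tau G)|A)+O(M\epsilon^c).
\]
Now $v^\circ+\tau G=U^\circ(X-A+\nu)$, and $U^\circ$ preserves volume in the range of $\Pi^\circ$. So the entropy on the right equals $h(\Pi^\circ(X+\nu)|A)$.

It remains to remove the added noise $\tau\Pi G$. For any $\mathcal F$ determined by $(X,B)$, data processing and the independence of $G$ give
\begin{align*}
0\le h(Y+\tau\Pi G)-h(Y)&\le I(G;\psi(1)+\tau G\,|\,\mathcal F)\\
&=h(\psi(1)+\tau G|\mathcal F)-h(\psi(1)|\mathcal F).
\end{align*}
The last difference does not involve the filter. We show that it is at most $CM\epsilon^c$.

\emph{Under (H3)} take $\mathcal F=B$. For a fixed noise path, $\psi-\sigma B$ solves an ordinary differential equation with a divergence-free field. So $X\mapsto\psi(1)$ is injective and preserves volume on its open domain, which contains $X$ almost surely. Hence $h(\psi(1)|B)=h(X)$. Next, $\xi$ is determined by $(A,B)$. By \eqref{genie}, \eqref{cont1} and \eqref{close},
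\begin{align*}
h(\psi(1)+\tau G|B)&\le h(v^\circ+\tau G|A,B)+CM\epsilon^c\\
&=h\big(X+\tau(U^\circ)^{-1}G\,\big|\,A,B\big)+CM\epsilon^c .
\end{align*}
Drop the conditioning and apply \eqref{hwi} with $V=X$. The last entropy is then at most $h(X)+CM\tau/\epsilon=h(X)+CM\kappa$.

\emph{Under (H3$'$)} take $\mathcal F=X$. Given $X$, we have $J(\sigma\zeta)=2\sigma^{-2}\tr\Sigma^{-1}$. By \eqref{hwi}, \eqref{trace} and \eqref{lin},
\[
h(\psi(1)+\tau G|X)\le h(\sigma\zeta|X)+CM(\sigma^2+\tau)/\sigma .
\]
Theorem \ref{tcond} with $\Pi=1$ gives $h(\psi(1)|X)\ge h(\sigma\zeta|X)-CM\sigma$. The difference is therefore at most $CM\kappa$.
\end{proof}

\subsection{The result at large signal-to-noise ratio}

\begin{theorem}\label{tmain}
Assume (H1), (H2) and (H3). For every $W_d\le W'$ and either sign of $\beta$,
\begin{equation}\label{main}
I(X;Y)=h(\Pi X)-M_d\ln(\pi e\sigma^2)-\frac12\sum_{|\theta|\le\theta_d}\langle\ln\Delta\rangle
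+O\Big(M\epsilon^c+M\frac\sigma\epsilon\Big).
\end{equation}
Here $\Delta$ is given by \eqref{DT} with $b=b(\theta)$, and the implied constant depends only on $K$ and $\Gamma$.
\end{theorem}

\begin{proof}
Take $Z=[A]$. Let $\Pi'$ be $\Pi$ or $\Pi^\circ$, and let $\nu'$ be independent of $X$ given $A$. Then
\begin{equation}\label{two}
-I(X;A)\le h(\Pi'(X+\nu')|A)-h(\Pi'X)\le\sqrt K\,M\|\nu'\|_2/\epsilon .
\end{equation}
For the lower bound, condition also on $\nu'$. For the upper bound, drop the conditioning and use \eqref{hwi} and (H3).

Since $\|\nu\|_2\le C(\sigma+\tau)$, Proposition \ref{pout} and \eqref{two} give
\[
h(Y)=h(\Pi^\circ X)+O(M\epsilon^c+M\sigma/\epsilon).
\]
Next apply \eqref{two} with $\nu'=\tau G$ to both projectors. In the two conditional entropies we may replace $X$ by $X-A=-\alpha G_1$. By \eqref{col} in Appendix B,
\[
\alpha\|(\Pi-\Pi^\circ)G_1\|_2\le C\alpha\ell^{-1/4}\le C\tau\kappa .
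\]
So \eqref{cont2} gives $h(\Pi^\circ X)=h(\Pi X)+O(M\epsilon^c)$. Subtracting the conditional entropy of Proposition \ref{pcond} proves \eqref{main}.
\end{proof}

Let $H_X$ be the entropy of the filtered physical input on the coarse grid with step $\tilde\delta_t=M\delta_t/M_d$. For fixed $W_d/W'$, eq.~\eqref{main} becomes
\begin{equation}\label{phys}
\frac{I(X;Y)}{M_d}=\frac{H_X}{M_d}+\ln\frac{\tilde\delta_t}{\pi eQL}
-\frac1{2W_d}\int_{-W_d/2}^{W_d/2}\langle\ln\Delta\rangle\,d\omega+O\Big(\epsilon^c+\frac\sigma\epsilon\Big),
\end{equation}
where the constant now also depends on $W_d/W'$. The nonlinear term does not contain $W'$ at any order in $\beta$.

\subsection{Limiting cases}

\emph{Small dispersion.} From $\Delta=1+\mu^2(\frac13-\frac2{45}k^2+\dots)$ we get
\[
\tfrac12\ln\Delta=\ln\sqrt{1+\mu^2/3}-\frac{2\mu^3}{15(3+\mu^2)}\,b+O\big(b^2e^{C\sqrt\mu}\big).
\]
The first correction in \eqref{phys} is therefore
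\[
\frac{\beta LW_d^2}{12}\Big\langle\frac{2\mu^3}{15(3+\mu^2)}\Big\rangle .
\]
This is half of the value in eq.~(55) of \cite{RG}. Appendix B of that paper uses the second moment of a complex Gaussian variable for the harmonics of the real fields $y_{1,2}$. Once the resulting factor $\frac12$ is restored, its coefficient $b_8+b_9$ gives exactly our value.

\emph{Strong nonlinearity.} For fixed $b$ and $\mu\to\infty$, eq.~\eqref{DT} gives
\[
\tfrac12\ln\Delta=O(1)+\begin{cases}\frac12\ln\mu,&b>0,\\ \ln\mu,&b=0,\\ \sqrt{2|b|\mu},&b<0.\end{cases}
\]
So in \eqref{phys} normal dispersion halves the logarithmic loss of a harmonic. Anomalous dispersion replaces the logarithm by a power.

\emph{Wide receiver.} For $b>0$ we have $\Delta\le1+\mu^2/k^2=(b+\mu)^2/(b(b+2\mu))$. Also $\int_{-\infty}^{\infty}\ln(1+a/x^2)\,dx=2\pi\sqrt a$. Thus for $\beta>0$ the loss per unit time in \eqref{phys} obeys
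\[
\int_{-W_d/2}^{W_d/2}\frac{d\omega}{2\pi}\,\tfrac12\langle\ln\Delta\rangle
\le\Big(1-\frac1{\sqrt2}\Big)\frac{\langle\sqrt\mu\rangle}{\sqrt{\beta L}}
\le\Big(1-\frac1{\sqrt2}\Big)\sqrt{\frac{\gamma P}\beta}.
\]
The last bound is independent of both $W_d$ and $L$.

\emph{The edge of the filter.} Take $\beta=0$ and $X_j=\sqrt\mu\,e^{i\theta_0j}$, with $\theta_0=2\pi n/M$ and $0<\theta_0<\min(\theta_d,\pi-\theta_d)$. The samples $\zeta_j$ are independent, $\E|\zeta_j|^2=\Theta$, and $\E\zeta_j^2$ is proportional to $e^{2i\theta_0j}$. So the harmonic $\theta$ is correlated only with $2\theta_0-\theta$. Exactly $2n$ observed harmonics have an unobserved partner, and
\[
\tfrac12\ln\det\Sigma_d=\frac{M_d}2\ln\Big(1+\frac{\mu^2}3\Big)+2n\ln\frac{1+2\mu^2/3}{\sqrt{1+\mu^2/3}} .
\]
Since $2n/M_d\approx2W_X/W_d$, the conditional entropy has a term of first order in $W_X/W_d$. Hence the error per sample in Proposition \ref{pcond} cannot in general be reduced to the order $\beta LW_X^2$.

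\section{Mutual information for Gaussian input signals}

Theorem \ref{tmain} is useful when the tail of the input spectrum lies well above the noise. For Gaussian inputs this restriction can be removed.

\begin{theorem}\label{tgauss}
Let $X$ be a centered stationary circular Gaussian vector. Let its spectrum be given by an even function $S$ on $[-\pi,\pi]$ that does not increase with $|\theta|$. Assume (H1), (H2) and $S(\pi)+\sigma^2\ge\epsilon^2/K$. Then, with $r=S(\theta)/\sigma^2$,
\begin{equation}\label{gauss}
I(X;Y)=\frac12\sum_{|\theta|\le\theta_d}\Big\langle\ln\Big(1+\frac{2\Theta r+r^2}{\Delta}\Big)\Big\rangle+O(M\epsilon^c).
\end{equation}
\end{theorem}

\begin{proof}
Since $J(X)=4\sum_\theta1/S(\theta)$, either (H3) or (H3$'$) holds after enlarging $K$. Apply Proposition \ref{pout} with $Z=[A]$.

Given $A$, the vector $X-\E[X|A]$ has the law of $mG_2$, where $m=S_\alpha^{1/2}$ and $S_\alpha=S\alpha^2/(S+\alpha^2)$. So the entropy in Proposition \ref{pout} equals
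\[
h\big(\Pi^\circ[U^\circ(mG_2+\sigma\xi)+\tau G]\,\big|\,A\big).
\]
The function $m$ is at most $\alpha$ and has variation at most $2\alpha$. By \eqref{growth} and \eqref{col},
\[
\|U^\circ(m-m^\circ)G_2\|_2\le C\|(m-m^\circ)G_2\|_4\le C\alpha\ell^{-1/8}\le C\tau\kappa .
\]
By \eqref{cont1}, we may therefore replace $m$ by $m^\circ$ at a cost $O(M\kappa)$.

After removing $U^\circ$, the block modes are conditionally independent Gaussians with covariance $\frac12[S_\alpha+\sigma^2\mathsf N+\tau^2u(-1)u(-1)^{\mathsf T}]$. We have $\epsilon^2/C\le S_\alpha+\sigma^2\le2$. So by \eqref{growth} the $\tau^2$ term contributes $O(M\kappa^2)$ to the entropy. Thus
\[
h(Y)=\bsum\E[\ln(\pi e)+g(S_\alpha)]+O(M\epsilon^c),
\]
where
\[
g(s)=\tfrac12\ln\det(s+\sigma^2\mathsf N)=\tfrac12\ln(s^2+2\Theta s\sigma^2+\Delta\sigma^4).
\]
Since $\Theta,\Delta\ge1$, we have $0\le\partial_sg\le\Theta/(s+\sigma^2)$. The derivatives of $g$ in $\mu$ and $b$ obey \eqref{growth}. As $S_\alpha$ is monotone in $|\theta|$, Lemma \ref{lsum} applies with $\Lambda=C\ln(1/\epsilon)$.

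Finally, $0\le g(S)-g(S_\alpha)\le\ln(S/S_\alpha)=\ln(1+S/\alpha^2)$ when $S>0$, and the difference vanishes when $S=0$. By \eqref{genie}, the sum of these differences over $\theta$ is $O(M\epsilon^c)$. Subtracting the conditional entropy of Proposition \ref{pcond} gives \eqref{gauss}.
\end{proof}

The periodic version of the oscillator input of \cite{RG} has the spectrum
\[
S(\theta)=\frac{a}{(\Omega\delta_t)^2+4\sin^2(\theta/2)},\qquad 0<\Omega\delta_t\le1 .
\]
Here $\theta^2S\le\pi^2a/4$ and $S(\pi)\ge a/5$. Put $\epsilon=\max(\sigma,\pi\sqrt a/2)$. Theorem \ref{tgauss} then applies for every ratio $a/\sigma^2$, provided $\gamma LP$ is bounded and $1/M\le\epsilon\le\frac12$.

The nonlinear correction in \eqref{gauss} can have either sign. For given $\mu$ and $r>0$, the contribution of a harmonic exceeds the linear value $\ln(1+r)$ exactly when $r(\Delta-1)<2(\Theta-\Delta)$. At $\beta=0$ this condition is $r<2$, for every $\mu>0$. Weak harmonics gain information because the strong slow component amplifies them parametrically.

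\section{Optimal input signal distribution}

We now maximize the rate under a constraint on the average bandwidth. Fix $b_0$, $\theta_d$ and $\rho>0$. Fix also a probability distribution $F$ on $[0,\infty)$ with $(\int\mu^{p/2}dF)^{1/p}=O(\sqrt p)$. Call a family of inputs \emph{feasible} if, along the family:
\begin{itemize}
\item $\sigma\to0$ and $M\ge\sigma^{-3}$;
\item (H1) holds with a fixed $K$;
\item $\frac1M\sum_\theta\theta^2S(\theta)\le\rho\sigma^2$, that is, $R_{sn}(W_X\delta_t)^2\le\rho$;
\item the distribution of $\mu$ under $\langle\cdot\rangle$ converges weakly to $F$.
\end{itemize}
No regularity of the input density is required. Let $n_\pm=\Theta\pm\sqrt{\Theta^2-\Delta}$ be the eigenvalues of $\mathsf N$. Put $\varphi(x)=x-1-\ln x$ for $0<x<1$, and $\varphi(x)=0$ for $x\ge1$. Write
\[
\mathcal M[g_\pm]=\frac12\sum_\pm\int dF(\mu)\int_{-\theta_d}^{\theta_d}\frac{d\theta}{2\pi}\,g_\pm(\mu,\theta).
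\]

\begin{theorem}\label{topt}
The supremum of $\limsup I(X;Y)/M$ over feasible families is
\[
\mathcal W=\min_{\lambda>0}\big\{\lambda\rho+\mathcal M[\varphi(\lambda\theta^2n_\pm)]\big\}.
\]
The same is true with $\liminf$ in place of $\limsup$.
\end{theorem}

\begin{proof}
Take $\epsilon=\sigma\max(1,\sqrt\rho)$. Then (H2) and (H3$'$) hold for small $\sigma$, after enlarging $K$. In this proof constants may depend on all the fixed parameters.

\emph{Upper bound.} Take $Z=[A]$. Let $\sigma^2\mathsf C/2$ be the covariance of a block mode of $X$ given $A$. Bound the entropy in Proposition \ref{pout} by the sum of the Gaussian entropies of the block modes. The $\tau^2$ term is negligible, since $\tau/\sigma=O(\kappa)$. With Proposition \ref{pcond} and Lemma \ref{lsum}, this gives
\begin{equation}\label{ub}
I(X;Y)\le\tfrac12\bsum\E\ln\det(1+\mathsf N^{-1}\mathsf C)+o(M).
\end{equation}

The vector $X'=X-\E[X|A]$ satisfies $\|X'\|_4\le2\|X-A\|_4\le C\alpha$. Its spectrum is at most $S$. By \eqref{shift} in Appendix B,
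\[
\frac{\sigma^2}2\bsum\theta^2\,\E\tr\mathsf C\le\E\big[X'^{\dagger}(\theta^2)^\circ X'\big]\le M\rho\sigma^2+CM\alpha^2\ell^{-1/4}.
\]
Also $\sigma^2\bsum\E\tr\mathsf C\le CM\alpha^2$. Since $\alpha^2/\sigma^2=O(\kappa^{-2})$, we obtain
\begin{equation}\label{cost}
\tfrac12\bsum(\theta^2+\kappa^3)\,\E\tr\mathsf C\le M\rho+o(M).
\end{equation}

Apply Hadamard's inequality in the eigenbasis of $\mathsf N$, and maximize over each diagonal entry of $\mathsf C$. For every $t>0$ this gives
\[
\ln\det(1+\mathsf N^{-1}\mathsf C)-t\tr\mathsf C\le\varphi(tn_+)+\varphi(tn_-).
\]
Use this with $t=\lambda(\theta^2+\kappa^3)$ in \eqref{ub}, and then use \eqref{cost}. The function $\varphi(x)$ is $1$-Lipschitz in $\ln x$. So Lemma \ref{lsum}, with $\Lambda=C\ln(1/\epsilon)$, turns the sum into an integral. In the integral we may drop $\kappa^3$, because $\varphi$ is nonincreasing. The function $\mu\mapsto\int\varphi(\lambda\theta^2n_\pm)\,d\theta$ is continuous and $O(1+\sqrt\mu)$. By (H1) we can pass to the limit $F$, and $\limsup I/M\le\mathcal W$.

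\emph{Lower bound.} Put $c_\pm=\max(0,\,1/(\lambda\theta^2)-n_\pm)$. The quantity $\mathcal M[\theta^2c_\pm]$ decreases continuously from $\infty$ to $0$ as $\lambda$ increases. Choose $\lambda$ so that it equals $\rho$. Then
\begin{equation}\label{dual}
\mathcal M[\ln(1+c_\pm/n_\pm)]=\lambda\rho+\mathcal M[\varphi(\lambda\theta^2n_\pm)].
\end{equation}
As a function of $\lambda$, the right side is convex, and its derivative vanishes at the chosen value. So it equals $\mathcal W$. Now set $c_\pm=0$ for $|\theta|<\theta_*$, with a small fixed $\theta_*>0$. This makes $c_\pm$ bounded and $\mathcal M[\theta^2c_\pm]<\rho$.

Number the samples from $0$. On a block whose first index is $j$, let $Z$ be the $(j/M)$-quantile of $\sqrt\mu$ under $F$, with $Z=0$ on the first block. This deterministic vector is monotone and is $O(\sqrt{\ln M})$. The empirical moments of $Z^2$ are at most those of $F$, and its empirical distribution tends to $F$.

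Let $X-Z$ be centered Gaussian with independent block modes. Give each in-band mode the variances $\sigma^2c_\pm/2$ along the eigenvectors of $\mathsf N$, and set the other modes to zero. By monotonicity, $Z$ contributes $O(M^{-1}\ln M)=o(\sigma^2)$ to $\frac1M\sum\theta^2S$. By \eqref{shift} and Lemma \ref{lsum}, $X-Z$ contributes $\sigma^2(\mathcal M[\theta^2c_\pm]+o(1))$. So the family is feasible for small $\sigma$.

Apply Proposition \ref{pout} with the background $Z$. Given $A$, the Gaussian components remain independent, and $c_\pm$ is replaced by $c_\pm/(1+\sigma^2c_\pm/\alpha^2)=c_\pm(1+o(1))$. Thus \eqref{ub} holds with equality, and $I/M\to\mathcal M[\ln(1+c_\pm/n_\pm)]$. As $\theta_*\to0$, this limit tends to \eqref{dual}.
\end{proof}

As an example, let $\beta=0$ and let $F$ be concentrated at one value $\mu$. Take $\rho$ so small that $c_\pm$ vanish at $\theta_d$. Since $\int_0^1\varphi(y^2)\,dy=4/3$,
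\[
\mathcal W=3\Big(\frac{\Xi}{3\pi}\Big)^{2/3}\rho^{1/3},\qquad
\Xi^2=\big(n_+^{-1/2}+n_-^{-1/2}\big)^2=4+\frac2{\sqrt\Delta}-\frac2\Delta .
\]
The linear channel corresponds to $n_\pm=1$, so that $\Xi=2$. Under this bandwidth constraint the nonlinear fiber therefore has the higher rate for every $\mu>0$. The ratio is largest at $\mu=3$, where it equals $(9/8)^{1/3}$.

\section{Conclusion}

For the slowly varying inputs considered here, the sampled fiber channel has, to leading order, the mutual information of a family of two-dimensional Gaussian channels. There is one such channel for each local power and frequency, and its noise matrix has determinant $\Delta$ and trace $2\Theta$. This gave the mutual information to all orders in $\beta LW_d^2$, its dependence on the signal-to-noise ratio of each harmonic for Gaussian inputs, and the optimal rate in the limit of Section 6. We have not obtained error bounds that are uniform in $W'$, nor the next term in $W_X/W_d$ for general inputs.

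\section*{Appendix A}

The natural Lipschitz constant of the cubic term is $|\psi|^2$, and its exponential need not be integrable for Gaussian inputs. We avoid it by treating the difference of intensities as a separate unknown. Each step of the iteration then costs only one power of the amplitude.

\begin{lemma}\label{lstab}
Let $D,D'$ be real symmetric matrices with absolute row sums at most $\Gamma$. Let $\psi$ solve \eqref{sde} with $0\le\sigma\le1$, and let $\Phi$ solve the noiseless equation with the matrix $D'$. Suppose that $\psi(0)$ and $\Phi(0)$ satisfy (H1), and that all initial data are jointly independent of $B$. Then the following hold for $p\ge2$ and $0\le z\le1$.
\begin{itemize}
\item[(i)] $\|\psi(z)\|_p+\|\Phi(z)\|_p\le C\sqrt p$.
\item[(ii)] $\|\psi(z)-\Phi(z)\|_p\le C_p\big(\|\psi(0)-\Phi(0)\|_{4p}+\sup_z\|(D-D')\Phi\|_{4p}+\sigma\big)$.
\item[(iii)] If $D'=D$ and $dv=(\mathcal A_\Phi v+f)dz+s\,dB$, with $f$ adapted and $s\ge0$, then
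$\|v(z)\|_p\le C_p\big(\|v(0)\|_{4p}+\sup_z\|f\|_{4p}+s\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
The drift conserves $\sum_j|\psi_j|^2$, so the solution does not explode. The matrices $D,D'$ have norm at most $\Gamma$ in every $\ell^p$.

(i) Multiply $\psi_j$ by $\exp(-i\int_0^z|\psi_j|^2dz')$. This removes the cubic term and, by L\'evy's theorem, turns $B_j$ into another complex Brownian motion $\tilde B_j$. Hence
\[
|\psi(z)|\le|\psi(0)|+\sigma|\tilde B(z)|+\int_0^z|D\psi|\,dz'
\]
sample by sample. Apply Gronwall's lemma in $\ell^p$ and take moments. The same argument applies to $\Phi$.

(ii) and (iii). In case (ii) put $w=\psi-\Phi$, $\chi=\psi$, $f=i(D-D')\Phi$ and $s=\sigma$. In case (iii) put $w=v$ and $\chi=\Phi$. Let $n=\Re((\bar\chi+\bar\Phi)w)$; in case (ii) this is $|\psi|^2-|\Phi|^2$. In both cases It\^o's formula gives
\begin{align*}
dw&=\big[i(Dw+|\chi|^2w+n\Phi)+f\big]dz+s\,dB,\\
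dn&=2\Re\big(i\bar\chi\,Dw+i\bar w\,D\Phi+\bar\Phi f\big)dz+2s\Re(\bar\chi\,dB),
\end{align*}
except that in case (ii) $dn$ has the extra term $\sigma^2dz$. Remove the term $i|\chi|^2w$ by a phase rotation, as in (i).

Let $E$ denote the bracket on the right of (ii) or (iii), and let $m_q=\|w\|_q+\|n\|_q$. Suppose that $p\le q<q'\le2p$ and $1/q=1/q'+1/r$. Part (i), H\"older's inequality and the Burkholder--Davis--Gundy inequality give
\[
m_q(z)\le C_pE+C\sqrt r\int_0^zm_{q'}(z')\,dz' .
\]
Iterate this from $q=p$, using $r_j=6pj^{3/2}$ at step $j$. Since $\sum_j1/r_j<1/(2p)$, all exponents stay below $2p$. After $l$ steps,
\[
m_p(z)\le C_pE\sum_{j<l}\frac{C_p^j(j!)^{3/4}}{j!}+\frac{C_p^l(l!)^{3/4}}{l!}\sup_zm_{2p}(z).
\]
The series converges. The last term tends to zero if the supremum is finite.

In case (ii) the supremum is finite by (i). In case (iii), first restrict all expectations to the event $\sum_j|\Phi_j(0)|^2\le R$. On this event the linear equation has bounded coefficients, so the supremum is finite. The resulting estimate does not depend on $R$, and we let $R\to\infty$.
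\end{proof}

\section*{Appendix B}

\paragraph{Block approximation of multipliers.}
Let $\mathsf V$ be the cyclic shift of all samples, and let $\mathsf V_\circ$ be the cyclic shift within each block. For any random vector $v$, the vector $(\mathsf V^n-\mathsf V_\circ^n)v$ vanishes outside a fixed set containing at most a fraction $|n|/\ell$ of the samples. By H\"older's inequality, its norm $\|\cdot\|_p$ is at most $2(|n|/\ell)^{1/(2p)}\|v\|_{2p}$. Summing against the Fourier coefficients of $\theta^2$ gives, for $p\ge2$,
\begin{equation}\label{shift}
\|(\theta^2-(\theta^2)^\circ)v\|_p+\|(D-D^\circ)v\|_p\le C\ell^{-1/(2p)}\|v\|_{2p}.
\end{equation}

Next let $m$ be a real even function whose supremum norm and total variation are at most $a$. Let $q_j$ be the Euclidean norm of the $j$th column, or equivalently the $j$th row, of $m-m^\circ$. Then
\begin{equation}\label{col}
q_j\le2a,\qquad \frac1M\sum_jq_j^2\le Ca^2\ell^{-1/2}.
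\end{equation}
The first bound is immediate. For the second, take $a=1$ and let $m_r$ be the Fej\'er mean of $m$ of order $r=\lceil\ell^{1/2}\rceil$. The Fourier coefficients of $m$ are $O(1/|n|)$, so $\int|m-m_r|^2d\theta\le C/r$. The function $|m-m_r|^2$ has variation at most $C$. Its average over a uniform grid of at least $\ell$ points is therefore at most $C/r+C/\ell$. This bounds the mean squared column norms of $m-m_r$ and of $m^\circ-m_r^\circ$. Finally, $m_r$ and $m_r^\circ$ differ in at most $2r$ columns per block, which contributes $Cr/\ell$. This proves \eqref{col}.

\begin{proof}[Proof of Lemma \ref{lfreeze}]
We have $\|\Phi(0)-Z\|_2\le C\epsilon^{1/2}$. The inequality $\|f\|_p^p\le\|f\|_2\|f\|_{2p-2}^{p-1}$ then gives $\|\Phi(0)-Z\|_{64}\le C\epsilon^{1/128}$. By \eqref{shift}, $\|(D-D^\circ)\Phi^\circ\|_{64}\le C\epsilon^{1/256}=C\kappa^3$. So Lemma \ref{lstab}(ii), with zero noise, gives $\|\Phi-\Phi^\circ\|_{16}\le C\kappa^3$.

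Lemma \ref{lstab}(iii), applied with the matrix $D^\circ$, gives $\|v^\circ\|_p\le C_p(|a|+s)$. The difference $v-v^\circ$ starts at zero and solves the linear equation for $\mathcal A_\Phi$, without noise and with the forcing $f=(\mathcal A_\Phi-\mathcal A^\circ)v^\circ$. We have
\[
\|f\|_8\le C\ell^{-1/16}\|v^\circ\|_{16}+C\|\Phi-\Phi^\circ\|_{16}\,\big\||\Phi|+|\Phi^\circ|\big\|_{32}\,\|v^\circ\|_{32}\le C(|a|+s)\kappa^3 .
\]
By Lemma \ref{lstab}(iii), $\|v-v^\circ\|_2\le C(|a|+s)\kappa^3$ for every background.

Now let $v^*$ be $v^\circ(1)$ for the particular background $[X]$. Given $X$, it is a centered Gaussian vector with independent blocks. By \eqref{growth}, its covariance is at most the diagonal matrix with entries $C(a^2+s^2)e^{C|[X]_j|}$. Using \eqref{col} for $m=\Pi$ and the Cauchy--Schwarz inequality, we get
\[
\|(\Pi-\Pi^\circ)v^*\|_2^2\le\frac{C(a^2+s^2)}M\sum_jq_j^2\,\E e^{C|[X]_j|}\le C(a^2+s^2)\ell^{-1/4}.
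\]
The lemma follows from the identity, at $z=1$,
\[
\Pi v-\Pi^\circ v^\circ=\Pi(v-v^*)+(\Pi-\Pi^\circ)v^*+\Pi^\circ(v^*-v)+\Pi^\circ(v-v^\circ).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lsum}]
On a ring of $n$ samples, the sum of $g(\mu,\theta)$ over the frequencies $|\theta|\le\theta_d$ differs from $n\int_{-\theta_d}^{\theta_d}g\,d\theta/2\pi$ by at most $C\Lambda e^{C\sqrt\mu}$. Apply this to the whole ring and to each block. The total expected error is $O(\Lambda M/\ell)$. It remains to replace $|Z_j|^2$ by $|X_j|^2$ in the integrals. This costs at most
\[
C\Lambda\sum_j\E\big[|Z_j-X_j|\,e^{C(|Z_j|+|X_j|)}\big]\le C\Lambda M\|Z-X\|_2\le C\Lambda M\epsilon^{1/2}.\qedhere
\]
\end{proof}

\end{document}
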